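\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Deviation Bounds for Wavelet Shrinkage\\ with Constants Independent of the Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the maximum error made in recovering $n$ equally spaced samples of a signal, when the noise is independent, centered, and bounded by a known constant. For every $n\ge2$ and every failure probability $n^{-1-\delta}$, $\delta\ge0$, we construct a shrinkage estimator that uses no information about the smoothness. If $n^{1+\delta}\ge149$, its deviation bound is within an {\it absolute} constant factor of the best possible bound on every H\"older class, of any order, and on every intersection of such classes. This removes the minimum sample size of Hong and Birget, which grows faster than exponentially with the order, and determines how the optimal bound depends on the order. In the same range of failure probabilities we also describe, up to an absolute constant, the bounds that one estimator can satisfy for all $\delta$ at once. The main tool is a redundant system of one-sided wavelets whose $\ell^1$ norms stay bounded as the number of vanishing moments grows.
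\end{abstract}

\section{Introduction}

A signal $f:[0,1]\to\mathbb R$ is observed through
$$y_i=f_i+e_i,\qquad f_i=f(i/n),\qquad 1\le i\le n,$$
where the $e_i$ are noise. We also write $f$ for the vector of samples. An {\it estimator} is a measurable function $\hat y\in\mathbb R^n$ of the observations, and its error is $\|\hat y-f\|=\max_i|\hat y_i-f_i|$.

\medskip\noindent
{\it H\"older classes} will follow the conventions of \cite{HB}. Put $q=0$ if $0<\alpha\le1$, and $q=\lfloor\alpha\rfloor$ if $\alpha>1$. When $f^{(q)}$ exists, let
$$[f]_\alpha=\sup_{x\ne x'}\frac{|f^{(q)}(x)-f^{(q)}(x')|}{|x-x'|^{\alpha-q}},$$
and otherwise let $[f]_\alpha=\infty$. The class $\Lambda^\alpha(M)$ is defined by $[f]_\alpha\le M$, together with $[f]_1\le M$ when $\alpha>1$.

\medskip

{\bf Wavelet shrinkage} \cite{DJKP} decomposes $y$ into a coarse part and details at successive scales, thresholds the details, and adds the pieces up again. Hong and Birget \cite{HB} give the following deviation bound for it. If $f\in\Lambda^\alpha(M)$, the noise is bounded, and the wavelets have $\lceil\alpha\rceil$ vanishing moments, then
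\begin{equation}\label{HB}
\|\hat y-f\|^2\le(c_1+c_2\delta)\left(\frac{\log n}{n}\right)^{\frac{2\alpha}{2\alpha+1}}
\end{equation}
with probability at least $1-9/n^{1+\delta}$. The constants depend on $\alpha$ in an unspecified way. For $\alpha>1$ the sample size has to be at least
$$n_0=(4\alpha+2)^{2\alpha+2}(\log_2(4\alpha+2))^2 .$$
As those authors point out, this is out of practical reach already for $\alpha=3$.

For a fixed order of smoothness much more is known. Under Gaussian noise, Korostelev \cite{K93} and Donoho \cite{D94} found the asymptotic minimax constant, and \cite{K96} treats large deviations. Ma, Verchand and Samworth \cite{MVS} determine minimax quantiles in many problems, including the estimation of a H\"older density at a point. In view of this work we do not claim as new that, for fixed $\alpha$, the right power of $1+\delta$ in (\ref{HB}) is $2\alpha/(2\alpha+1)$. Adaptive estimators are analysed in \cite{GN,GL,SH}, and adaptive high-probability bounds for the integrated squared error were obtained recently in \cite{LGW}. In those results the smoothness is limited by the order of the polynomials, kernels or wavelets, and the constants depend on that choice.

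The closest work on high orders of smoothness is the following. Lepski and Levit \cite{LL} adapt asymptotically to infinitely differentiable signals on the line, where there is no boundary. Ibragimov \cite{Ib} finds the rates for a known class of analytic signals on an interval. Zhu \cite{Zhu} shows that the minimax mean square error changes regime at a sample size that is roughly $\alpha^{2\alpha}$. We know of no earlier bound for the maximum error on an interval that is optimal uniformly in the order and the sample size. We prove such a bound here, with an estimator that needs neither the order nor an upper limit on it.

\medskip

{\bf Assumptions:} Throughout, $n\ge2$. The $e_i$ are independent, have mean zero, and satisfy $|e_i|\le b/2$ for a known $b>0$. Their laws may differ. We call such noise {\it admissible}. For $\delta\ge0$ we write
$$t=(1+\delta)\ln n,\qquad \eps=b\sqrt{t/n},$$
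so that $\ee^{-t}=n^{-1-\delta}$. An {\it absolute} constant is one that depends on no parameter at all.

Our bound applies to every vector $f\in\mathbb R^n$. For integers $k\ge1$ and $1\le\ell\le n$ let
$$E_k(f,\ell)=\max_{I}\ \min_{\deg p<k}\ \max_{i\in I}|f_i-p(i)|,$$
where $I$ runs over the windows of $\ell$ consecutive indices and $p$ over polynomials. Define
\begin{align*}
R_t(f)&=\min\Big\{b,\ \min_{k,\ell}\Big(E_k(f,\ell)+b\,k\sqrt{t/\ell}\Big)\Big\},\\
\Phi_t(\alpha,M)&=(1+\alpha)\,\eps+\sqrt{1+\alpha}\;M^{\frac1{2\alpha+1}}\,\eps^{\frac{2\alpha}{2\alpha+1}} .
\end{align*}

\noindent{\bf Theorem A.} {\em There is an absolute constant $C$ with the following property. For all $n\ge2$ and $\delta\ge0$, the estimator $\hat y$ of subsection 3.3, which depends only on $b$ and $\delta$, satisfies
$${\bf P}\big(\|\hat y-f\|\le C\,R_t(f)\big)\ \ge\ 1-\frac1{n^{1+\delta}}$$
for every signal $f$ and all admissible noise. Moreover $R_t(f)\le5\,\Phi_t(\alpha,[f]_\alpha)$ for every $\alpha>0$.}

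\medskip

The estimator takes $O(n\log^5n)$ arithmetic operations. The mean square error is at most $\|\hat y-f\|^2$, so it inherits the bound, but we claim optimality only for the maximum error.

By a {\it smoothness class} we mean a set $\F$ of one of two kinds.

\smallskip\noindent
$\bullet$ For a function ${\bf M}:(0,\infty)\to[0,\infty]$, the set of signals with $[f]_\alpha\le{\bf M}(\alpha)$ for all $\alpha$. Here we put $R_t(\F)=\min\{b,\inf_\alpha\Phi_t(\alpha,{\bf M}(\alpha))\}$. Every $\Lambda^\alpha(M)$ is of this kind.

\smallskip\noindent
$\bullet$ For a vector $f$, the set $S(f)$ of vectors $g$ that are at least as smooth as $f$, in the sense that $E_k(g,\ell)\le E_k(f,\ell)$ for all $k,\ell$. Here we put $R_t(\F)=R_t(f)$.

\smallskip\noindent
In both cases
\begin{equation}\label{class}
R_t(g)\le5R_t(\F)\qquad\mbox{for all }g\in\F .
\end{equation}

\noindent{\bf Theorem B.} {\em Suppose $t\ge5$, which holds if $n^{1+\delta}\ge149$. For every smoothness class $\F$ and every estimator $\hat y$, even one designed for $\F$ and $\delta$, there are a signal $g\in\F$ and admissible noise such that}
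$${\bf P}\Big(\|\hat y-g\|\ge\frac{R_t(\F)}{4200}\Big)\ >\ \frac9{n^{1+\delta}} .$$

Thus, for $t\ge5$, the best deviation bound on $\F$ is $R_t(\F)$ up to absolute constants, and one estimator attains it on all classes. For $\Lambda^\alpha(M)$ with $\alpha>1$, the best bound on the squared error is of the order
$$\min\Big\{\,b^2,\quad \eps^2+M^{2/3}\eps^{4/3},\quad
\alpha^2\eps^2+\alpha\,M^{\frac2{2\alpha+1}}\eps^{\frac{4\alpha}{2\alpha+1}}\Big\}.$$
So the constant in front of the classical rate grows linearly in $\alpha$. The two terms of the last entry are equal when $nM^2/(b^2t)=\alpha^{2\alpha+1}$, a threshold of the same form as $n_0$. Below it the optimal bound changes shape, but it is still attained. In particular, Theorem A gives (\ref{HB}) for all $n\ge2$, with $c_1$ and $c_2$ equal to an absolute multiple of $(1+\alpha)^2(b^2+M^2)$.

Uniformity in $\alpha$ also gives rates that no fixed order can give. Consider the Gevrey class $[f]_k\le A^k(k!)^\gamma$, $k=1,2,\ldots$, where $A>0$ and $\gamma\ge1$. Suppose $L=\ln(1/\eps)\ge1$. Up to factors depending only on $A$ and $\gamma$, the value of $\Phi_t$ at $\alpha=k$ is $\eps\,k^{(1+\gamma)/2}\ee^{L/(2k+1)}$, and its order is smallest at $k=\lceil L\rceil$. Hence, for $t\ge5$, the optimal bound on this class has order
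$$\min\big\{b,\ \eps\,(\ln(1/\eps))^{(1+\gamma)/2}\big\},$$
and it is attained without knowledge of $A$ or $\gamma$. For analytic signals ($\gamma=1$) this has the form of the rate in \cite{Ib}.

\medskip

Like the threshold of \cite{HB}, our estimator depends on $\delta$. It is known that adapting to smoothness limits the tails one can achieve \cite{Le,HRS}. Our last result describes the whole trade-off. Let $t_0=\max\{\ln n,5\}$. Let $D(\hat y,\F,t)$ be the least $r\in[0,\infty]$ such that ${\bf P}(\|\hat y-f\|>r)\le\ee^{-t}$ for all $f\in\F$ and all admissible noise.

\medskip

\noindent{\bf Theorem C.} {\em There is an absolute constant $C'$ such that the following hold.

\noindent{\rm(a)} For every nondecreasing $Q:[t_0,\infty)\to[0,\infty]$ there is an estimator $z^Q$, depending only on $b$ and $Q$, such that for all $f$, all admissible noise and all $t\ge t_0$,
$${\bf P}\Big(\|z^Q-f\|\le C'\Big(Q(t)+\sup_{s\ge t_0}\big(R_s(f)-Q(s)\big)_+\Big)\Big)\ge1-\ee^{-t}.$$
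{\rm(b)} For every estimator $\hat y$ there is a $Q$ such that $D(z^Q,\F,t)\le C'D(\hat y,\F,t)$ for all smoothness classes $\F$ and all $t\ge t_0$.}

\medskip

We have not tried to make the absolute constants small.

\section{Preliminaries}

\subsection{One-sided wavelets}

A real polynomial $P(z)=\sum_l p_lz^l$ of degree at most $n/2$ acts on $\mathbb R^n$ as a filter that looks towards the farther end of the interval:
$$(Py)_i=\sum_lp_l\,y_{i+l}\quad(i\le n/2),\qquad (Py)_i=\sum_lp_l\,y_{i-l}\quad(i>n/2).$$
A product $PP'$ always means the product of polynomials. We write $\|P\|_1$ and $\|P\|_2$ for the norms of the coefficient sequence.

For integers $k,m\ge1$ define
$$K_m(z)=\frac{\sum_{l=0}^{m-1}(m-l)^2z^l}{\sum_{l=0}^{m-1}(m-l)^2},\qquad G_m=1-K_m,\qquad H_{k,m}=G_m\,(G_{km})^k .$$
Thus $K_m$ is a moving average and $G_m$ is its residual. Raising a residual to a power to gain vanishing moments is the familiar device of ``twicing'' \cite{Tu}. The additional factor $G_m$, whose scale is $k$ times shorter, is what gives the uniform $\ell^1$ bound below. Note that $H_{k,1}=0$.

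\begin{lem}\label{filters}
For all integers $k,m,k',m'\ge1$:

\smallskip\noindent{\rm(W1)} $H_{k,m}$ has degree less than $2k^2m$ and is divisible by $(1-z)^k$.

\smallskip\noindent{\rm(W2)} $\|1-H_{k,m}\|_2^2\le12/m$, \ and \ $\|1-H_{k,m}H_{k',m'}\|_2^2\le12/m+12/m'$.

\smallskip\noindent{\rm(W3)} $\|H_{k,m}\|_1\le C_0$, where $C_0\ge1$ is an absolute constant.
\end{lem}

\noindent The proof is in the Appendix. The {\it wavelets of order $k$} are the filters $H_{k,2m}-H_{k,m}$ for $m=1,2,4,\ldots$. By (W1) they have at least $k$ vanishing moments. They are applied at every position, as in translation-invariant denoising \cite{CD}, so the system is redundant rather than orthonormal.

\subsection{Local polynomial approximation}

The quantity $E_k(f,\ell)$ is a seminorm in $f$. It is nondecreasing in $\ell$, nonincreasing in $k$, and zero for $\ell\le k$. Three further facts are proved in the Appendix.

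\begin{lem}\label{approx}
\ 

\smallskip\noindent{\rm(E1)} If $k<\ell\le\ell'\le n$, then $E_k(f,\ell')\le(44\,\ell'/\ell)^k\,E_k(f,\ell)$.

\smallskip\noindent{\rm(E2)} For $\alpha>0$ and the corresponding $q$, we have $1/q!\le\big(4\ee/(1+\alpha)\big)^\alpha$.

\smallskip\noindent{\rm(E3)} If $[f]_\alpha\le M$ and $k=q+1$, then
$\min_\ell\big(E_k(f,\ell)+bk\sqrt{t/\ell}\,\big)\le5\,\Phi_t(\alpha,M)$.
\end{lem}

\subsection{Three classical inequalities}

\begin{thm}{\rm(Hoeffding \cite{Ho})} For admissible noise, $w\in\mathbb R^n\setminus\{0\}$ and $x>0$,
$${\bf P}\Big(\Big|\sum_iw_ie_i\Big|>x\Big)\le2\exp\Big(-\frac{2x^2}{b^2\sum_iw_i^2}\Big).$$
\end{thm}

\begin{thm}\label{markov}{\rm(V.\,A.\ Markov; see \cite{BE})} If $p$ is a polynomial of degree at most $d$ and $|p|\le1$ on $[0,1]$, then on $[0,1]$, for every $k\ge1$,
$$|p^{(k)}|\ \le\ 2^k\prod_{j=0}^{k-1}\frac{d^2-j^2}{2j+1}\ \le\ \frac{(2d^2)^k}{k!}.$$
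\end{thm}

\noindent Finally, for probability measures $P,P'$ and an event $B$,
\begin{equation}\label{KL}
P'(B)\,\ln\frac1{P(B)}\ \le\ {\rm KL}(P'\,\|\,P)+\ln2 .
\end{equation}
This is the data processing inequality for the Kullback--Leibler divergence, applied to the indicator of $B$, together with the bound $\ln 2$ for the binary entropy.

\section{Deviation bound for $\max_i|\hat y_i-f_i|$}

The proof of Theorem A has three steps:
\begin{itemize}
\item we define an event $A_t$, of probability at least $1-\ee^{-t}$, on which all the filtered noise is small;
\item we bound the error of soft thresholding on $A_t$, for wavelets of one given order;
\item we combine all the orders, and lose only an absolute factor.
\end{itemize}

\subsection{The event $A_t$}

Let $\I$ consist of $(1,1)$ and of all pairs $(k,m)$ such that $m\ge2$ is a power of 2 and $8k^2m\le n$. We identify every pair $(k,1)$ with $(1,1)$, since they all give the zero filter. Then $|\I|\le1+\sum_kn/(8k^2)\le n$. By (W1), a product $H_\lambda H_\mu$ with $\lambda,\mu\in\I$ has degree at most $n/2$. For $\lambda=(k,m)$ put
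$$\tau_\lambda=\tau(m)=6\,b\sqrt{t/m}.$$
Let $A_t$ be the event that for all $\lambda,\mu\in\I$,
$$\|(1-H_\lambda)e\|\le\tau_\lambda\qquad\mbox{and}\qquad\|(1-H_\lambda H_\mu)e\|\le\tau_\lambda+\tau_\mu .$$
These events increase with $t$.

\begin{lem}\label{event}
If $t\ge\ln n$, then ${\bf P}(A_t)\ge1-\ee^{-t}$.
\end{lem}

\pf The event is defined by at most $2n^3$ inequalities, one for each filter and each coordinate. By (W2) and Hoeffding's inequality, each fails with probability at most $2\ee^{-6t}$. Finally, $4n^3\le n^5\le\ee^{5t}$. \qed

For $k\ge1$ and $1\le\ell\le n$, let $m(k,\ell)$ be the largest power $m$ of 2 with $8k^2m\le\ell$, or 1 if there is none. In either case $16k^2m(k,\ell)>\ell$, so
\begin{equation}\label{tau}
\tau(m(k,\ell))\le24\,b\,k\sqrt{t/\ell}.
\end{equation}

\begin{lem}\label{bias}
Let $m\le m(k,\ell)$ be a power of 2, and let $\lambda\in\I$. Then
$$\|H_{k,m}f\|\le C_0E_k(f,\ell),\qquad\|(H_\lambda H_{k,m})f\|\le C_0^2E_k(f,\ell).$$
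\end{lem}

\pf We may assume $m\ge2$. Let $h_l$ be the coefficients of $H_{k,m}$. Consider a sum $\sum_lh_lf_{j+l}$ or $\sum_lh_lf_{j-l}$ whose indices lie in $[1,n]$. By (W1), the indices fit in a window of length $\ell$, and the sum does not change when a polynomial of degree less than $k$ is subtracted from $f$. By (W3), its absolute value is at most $C_0E_k(f,\ell)$. This is the first bound. Each coordinate of $(H_\lambda H_{k,m})f$ is a linear combination of such sums, with the coefficients of $H_\lambda$ as weights. A second use of (W3) finishes the proof. \qed

Both estimators of this section end with {\it clipping}: the $i$th coordinate is moved to the nearest point of $[y_i-b/2,\,y_i+b/2]$. This interval contains $f_i$. So clipping never increases the error, and it makes the error at most $b$.

\subsection{Soft thresholding with wavelets of one order}

Fix $k\ge1$ and let $2^J=m(k,n)$. For $0\le j\le J$ put $P_j=1-H_{k,2^j}$ and $\tau_j=\tau(2^j)$. The wavelet coefficients at level $j<J$ form the vector $d_j=(P_j-P_{j+1})y$. Since $P_0=1$, we have $y=P_Jy+\sum_{j<J}d_j$. Let $\tilde y$ be the result of clipping
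$$P_Jy+\sum_{j<J}{\rm sign}(d_j)\,(|d_j|-4\tau_j)_+ ,$$
where the thresholding acts on each coordinate.

\begin{thm}\label{soft}
On $A_t$ we have, for every $f$ and with an absolute constant $C$,
$$\|\tilde y-f\|\le C\min_\ell\Big(E_k(f,\ell)+b\,k\sqrt{t/\ell}\Big).$$
\end{thm}

\pf Fix $\ell$ and put $B=C_0E_k(f,\ell)$. Let $j_*$ be the largest $j$ such that $2^j\le m(k,\ell)$ and $\tau_j\ge B$, or 0 if there is none. Then
$$\tau_{j_*}\le\max\{\tau(m(k,\ell)),\ \sqrt2\,B\}.$$
By Lemma \ref{bias}, $\|P_jy-f\|\le B+\tau_j$ for $j\le j_*$. For $j<j_*$ this gives $\|d_j\|\le2B+2\tau_j\le4\tau_j$, so these levels are set to zero. At each remaining level, thresholding changes $d_j$ by at most $4\tau_j$. Since $P_Jy+\sum_{j_*\le j<J}d_j=P_{j_*}y$, we obtain
$$\|\tilde y-f\|\le B+\tau_{j_*}+4\sum_{j\ge j_*}\tau_j\le B+15\,\tau_{j_*}.$$
Now apply (\ref{tau}). \qed

By (E3), ordinary soft thresholding with our wavelets of order $q+1$ therefore has error at most an absolute multiple of $\Phi_t(\alpha,[f]_\alpha)$ on $A_t$, for every $n\ge2$. It remains to remove the choice of the order.

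\subsection{All orders at once}

Let $\I_2$ be the set of pairs in $\I$ whose order $k$ is a power of 2. For $\lambda,\mu\in\I_2$ let
$$T^{\lambda\mu}=(1-H_\lambda H_\mu)\,y=T^{\mu\lambda}.$$
The estimator $\hat y=\hat y^{(t)}$ of Theorem A is the result of clipping the vector $x$ given by
\begin{equation}\label{est}
x_i=\min_{\mu\in\I_2}\ \max_{\lambda\in\I_2}\ \big(T^{\lambda\mu}_i+\tau_\mu-\tau_\lambda\big).
\end{equation}
If only two indices $(1,1)$ and $\mu$ were used, (\ref{est}) would be $T^{\mu\mu}$ plus the soft-thresholded detail $y-T^{\mu\mu}$. The comparison of commuting kernels through their products is an idea of Goldenshluger and Lepski \cite{GL}. Min--max combinations of pairwise estimates are used by Juditsky and Nemirovski \cite{JN}. Lemma \ref{filters} is what makes these ideas work up to the boundary with absolute constants.

\medskip

\noindent{\bf Proof of Theorem A:} Suppose that $A_t$ occurs, and fix $k$ and $\ell$. Let $k'$ be the power of 2 in $[k,2k)$. Put $\nu=(k',m(k',\ell))\in\I_2$ and $B=C_0^2E_k(f,\ell)$. For each $\lambda\in\I_2$,
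$$T^{\lambda\nu}-f=-(H_\lambda H_\nu)f+(1-H_\lambda H_\nu)e .$$
Lemma \ref{bias} and $E_{k'}\le E_k$ therefore give $\|T^{\lambda\nu}-f\|\le B+\tau_\lambda+\tau_\nu$. Taking $\mu=\nu$ in (\ref{est}) yields
$$x_i\le\max_\lambda\big(T_i^{\lambda\nu}+\tau_\nu-\tau_\lambda\big)\le f_i+B+2\tau_\nu .$$
Taking $\lambda=\nu$ yields
$$x_i\ge\min_\mu\big(T_i^{\nu\mu}+\tau_\mu-\tau_\nu\big)\ge f_i-B-2\tau_\nu .$$
By (\ref{tau}),
$$\|x-f\|\le C_0^2E_k(f,\ell)+96\,b\,k\sqrt{t/\ell}.$$
This holds for all $k$ and $\ell$. After clipping we get, with $C=\max\{C_0^2,96\}$,
\begin{equation}\label{det}
\|\hat y^{(t)}-f\|\le C\,R_t(f)\qquad\mbox{on }A_t .
\end{equation}
Lemma \ref{event} gives the probability, and (E3) gives the last assertion. \qed

There are $O(\log^4n)$ vectors $T^{\lambda\mu}$. Each is obtained by fast Fourier transforms in $O(n\log n)$ operations, which gives the cost stated in the Introduction.

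\section{Optimality}

\subsection{A signal that is hard to detect}

We use the Fej\'er kernel in its algebraic form. For an integer $d\ge1$ let
$$B_d(x)=\frac{1-T_d(1-2x)}{2d^2x},$$
where $T_d$ is the Chebyshev polynomial. This is a polynomial of degree $d-1$. At $x=\sin^2\theta$ it equals $\sin^2(d\theta)/(d^2\sin^2\theta)$. Hence
\begin{equation}\label{bump}
B_d(0)=1,\qquad0\le B_d(x)\le\min\{1,\ 1/(d^2x)\}\quad\mbox{on }[0,1].
\end{equation}
The next lemma shows that a single choice of $d$ respects all the constraints of a class.

\begin{lem}\label{hard}
Let $\F$ be a smoothness class, $t\ge1$, and $R=R_t(\F)$. Then $\F$ contains $0$ and a signal $g$ with
$$g_n=\|g\|=\frac{R}{2100},\qquad\sum_ig_i^2\le\frac{b^2t}{64}.$$
\end{lem}

\pf Clearly $0\in\F$ and $0<R\le b$. Put
$$\eta=\frac1{150},\qquad c=\frac\eta{14}=\frac1{2100},\qquad d=\Big\lceil\frac{\eta R}{\eps}\Big\rceil,\qquad g(x)=cR\,B_d(1-x).$$
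By (\ref{bump}), $g_n=\|g\|=cR$. Comparing the sum with an integral, we get
$$\sum_ig_i^2\le c^2R^2\Big(1+\frac{2n}{d^2}\Big)\le c^2\Big(b^2+\frac{2b^2t}{\eta^2}\Big)\le\frac{3b^2t}{196}\le\frac{b^2t}{64}.$$
If $d=1$, then $g$ is constant and lies in $\F$. So assume $d\ge2$, in which case $d\le2\eta R/\eps$.

\medskip\noindent
Case 1: $\F$ is given by a function ${\bf M}$. Fix $\alpha$ with ${\bf M}(\alpha)<\infty$, and put $a=1+\alpha$. If $q\ge d-1$, then $g^{(q)}$ is constant and $[g]_\alpha=0$. Otherwise $a\le q+2\le d$, so $a\eps\le R/2$. Since $R\le\Phi_t(\alpha,{\bf M}(\alpha))$, the second term of $\Phi_t$ is at least $R/2$. Equivalently,
\begin{equation}\label{Mlow}
{\bf M}(\alpha)\ge\frac{R}{2\sqrt a}\Big(\frac{R^2}{4a\eps^2}\Big)^\alpha .
\end{equation}
The bounds (\ref{bump}) and Theorem \ref{markov}, for the derivatives of orders $q$ and $q+1$, give
$$|B_d^{(q)}(x)-B_d^{(q)}(x')|\le\frac{2(2d^2)^q}{q!}\min\{1,\ 2d^2|x-x'|\}\le\frac{2(2d^2)^\alpha}{q!}\,|x-x'|^{\alpha-q}.$$
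Using (E2) and $32\ee\eta^2\le1/8$, we obtain
$$[g]_\alpha\le2cR\Big(\frac{8\ee d^2}{a}\Big)^\alpha\le2cR\;2^{-\alpha}\Big(\frac{R^2}{4a\eps^2}\Big)^\alpha .$$
As $\sqrt a\le2^\alpha$, this is at most the right side of (\ref{Mlow}).

\medskip\noindent
Case 2: $\F=S(f)$. If $k\ge d$ or $\ell\le k$, then $E_k(g,\ell)=0$. So let $k<d$ and $\ell>k$. Then $k<\eta R/\eps$, and hence
$$\ell_k=\lceil4k^2n\eps^2/R^2\rceil\le n .$$
Since $bk\sqrt{t/\ell_k}\le R/2$, the definition of $R=R_t(f)$ forces $E_k(f,\ell_k)\ge R/2$. For $\ell\ge\ell_k$ it follows that $E_k(g,\ell)\le cR\le E_k(f,\ell)$.

If $k<\ell<\ell_k$, then $\ell_k\ge2$, so $\ell_k\le8k^2n\eps^2/R^2$ and $d^2\le32\eta^2k^2n/\ell_k$. Taylor's formula, Theorem \ref{markov} and $k!\ge(k/\ee)^k$ give
$$E_k(g,\ell)\le cR\,\frac{(2d^2\ell/n)^k}{(k!)^2}\le cR\Big(\frac{64\ee^2\eta^2\,\ell}{\ell_k}\Big)^k\le\frac R2\Big(\frac{\ell}{44\,\ell_k}\Big)^k .$$
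By (E1), the right side is at most $E_k(f,\ell)$. \qed

\subsection{The lower bound}

We use a two-point argument with unequal error probabilities, in the manner of \cite{Le}.

\begin{lem}\label{two}
Let $t\ge5$, and let $R$ and $g$ be as in Lemma \ref{hard}. There are laws $P_0$ and $P_g$ of the observations, with signals $0$ and $g$ and admissible noise, such that no estimator satisfies both
$$P_0\Big(\|\hat y\|\ge\frac R{4200}\Big)\le9\ee^{-t}\qquad\mbox{and}\qquad P_g\Big(\|\hat y-g\|\ge\frac R{4200}\Big)\le\frac1{10}.$$
\end{lem}

\pf Let the $y_i$ be independent with values $\pm b/4$. Give them mean $0$ under $P_0$ and mean $g_i$ under $P_g$. This is possible, and the noise is admissible, because $\|g\|\le b/4$. In each coordinate the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is $(4g_i/b)^2$. Hence ${\rm KL}(P_g\|P_0)\le t/4$.

Suppose that both inequalities hold, and let $B=\{\hat y_n\ge g_n/2\}$. Then $P_0(B)\le9\ee^{-t}$ and $P_g(B)\ge9/10$. By (\ref{KL}),
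$$\tfrac9{10}\,(t-\ln9)\le\tfrac t4+\ln2 ,$$
which is false for $t\ge5$. \qed

\noindent{\bf Proof of Theorem B:} Both $0$ and $g$ belong to $\F$, and $9\ee^{-t}<1/10$ for $t\ge5$. Whichever inequality of Lemma \ref{two} fails gives the claim. \qed

Adding $f$ to all observations shows that, for $\F=S(f)$, the lemma also holds for the pair of signals $f$ and $f+g$. So an estimator whose bound at one particular $f$ is below $R_t(f)/4200$ must fail to satisfy that bound at a signal in $S(2f)$.

\subsection{All confidence levels at once}

We combine the estimators $\hat y^{(s)}$ for different values of $s$. The construction is related to Lepski's method and to the multiple-confidence estimators of \cite{DLLO}. In our setting the radii $R_s(f)$ are unknown, and $Q$ serves in their place.

\medskip

\noindent{\bf Proof of Theorem C:} (a) Let $C\ge1$ be the constant in (\ref{det}). For $j\ge0$ put $u_j=2^{-j}b$ and
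$$s_j=\sup\{s\in[t_0,\,t_0+n]:\ Q(s)\le u_j\},$$
with $s_j=t_0$ if the set is empty. Let $z_0=y$. For $j\ge1$, obtain $z_j$ by moving each coordinate of $\hat y^{(s_j)}$ to the nearest point within distance $6Cu_j$ of the same coordinate of $z_{j-1}$. The limit $z^Q=\lim z_j$ exists, and
\begin{equation}\label{tail}
\|z^Q-z_j\|\le6Cu_j\qquad\mbox{for all }j .
\end{equation}

Fix $f$ and $t\ge t_0$ with $Q(t)<\infty$. Put $r=\sup_{s\ge t_0}(R_s(f)-Q(s))_+$ and $v=\max\{r,Q(t)\}$. Then $2v\ge R_t(f)>0$. We show that $\|z^Q-f\|\le16Cv$ on $A_t$.

If $v\ge b/2$, this follows from (\ref{tail}) with $j=0$. Suppose $v<b/2$. Then $R_t(f)<b$, which implies $t<n$. Let $J$ be the largest $j$ with $u_j\ge v$. For $1\le j\le J$ we have $Q(t)\le u_j$, hence $s_j\ge t$ and $A_t\subseteq A_{s_j}$. Since $R_s(f)$ is continuous in $s$, we also have $R_{s_j}(f)\le r+u_j\le2u_j$. So (\ref{det}) gives
$$\|\hat y^{(s_j)}-f\|\le2Cu_j\qquad(1\le j\le J),$$
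and also $\|z_0-f\|\le2Cu_0$. If $j\le J$ and $\|z_{j-1}-f\|\le2Cu_{j-1}$, then $\|\hat y^{(s_j)}-z_{j-1}\|\le6Cu_j$, so $z_j=\hat y^{(s_j)}$. By induction, $\|z_J-f\|\le2Cu_J$. With (\ref{tail}) we conclude that $\|z^Q-f\|\le8Cu_J\le16Cv$. Lemma \ref{event} completes the proof of (a).

\medskip\noindent
(b) Let $\F$ be a smoothness class and $s\ge t_0$. Lemma \ref{two}, with $s$ in place of $t$, shows that
$$\max\big\{D(\hat y,\{0\},s),\ D(\hat y,\F,t_0)\big\}\ge R_s(\F)/4200 .$$
Take $Q(s)=21000\,D(\hat y,\{0\},s)$. This function is nondecreasing and does not depend on $\F$. By (\ref{class}), every $f\in\F$ satisfies
$$\sup_{s\ge t_0}\big(R_s(f)-Q(s)\big)_+\le21000\,D(\hat y,\F,t_0)\le21000\,D(\hat y,\F,t).$$
Since $0\in\F$, we also have $Q(t)\le21000\,D(\hat y,\F,t)$. Part (a) now gives (b), after enlarging $C'$. \qed

\bigskip

\noindent{\large\bf Appendix}

\bigskip

\noindent{\bf Proof of Lemma \ref{filters}}

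\medskip\noindent
The polynomial $G_m$ has degree at most $m-1$ and vanishes at $z=1$. This gives (W1).

\medskip\noindent
For (W2) we first show that
\begin{equation}\label{contr}
|G_m(z)|\le1\qquad\mbox{for }|z|=1 .
\end{equation}
Let $\kappa_l$ $(l\ge0)$ be the coefficients of $K_m$. They are nonnegative and sum to 1. The second differences $\Delta^2\kappa_l=\kappa_l-2\kappa_{l+1}+\kappa_{l+2}$ are proportional to $2,\ldots,2,1,0,0,\ldots$, so they are nonincreasing. For $|z|=1$,
$$1-|G_m|^2=2\,{\rm Re}\,K_m-|K_m|^2=\kappa_0+\sum_{l\in\mathbb Z}c_{|l|}z^l,\qquad c_l=\sum_{j\ge0}\kappa_j(\kappa_l-\kappa_{l+j}).$$
The sequence $(c_l)$ has finite support and $\Delta^2c_l\ge0$. Hence
$$c_l=\sum_{r\ge1}(\Delta^2c_{r-1})\,(r-l)_+$$
is a nonnegative combination of triangles. Each triangle contributes $\sum_l(r-|l|)_+z^l=|1+z+\cdots+z^{r-1}|^2\ge0$ (this is P\'olya's criterion). This proves (\ref{contr}).

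Since $\sum_{l<m}(m-l)^2\ge m^3/3$, we have $G_m(0)\in[0,1]$ and $1-G_m(0)\le3/m$. Let $H$ be any product $\prod_jG_{m_j}$. By (\ref{contr}) and Parseval's identity, $\|H\|_2\le1$. Therefore
$$\|1-H\|_2^2=1-2H(0)+\|H\|_2^2\le2(1-H(0))\le2\sum_j(1-G_{m_j}(0))\le\sum_j\frac6{m_j}.$$
The factors of $H_{k,m}$ contribute $6/m+6k/(km)=12/m$ to the last sum. This proves (W2).

\medskip\noindent
For (W3) we regard the polynomials as functions of $\theta$, where $z=\ee^{{\rm i}\theta}$. Primes denote derivatives in $\theta$, and $|\theta|$ is the distance to $2\pi\mathbb Z$. We claim that
\begin{equation}\label{der}
|G_m|\le m|\theta|,\qquad|G_m'|\le\min\Big\{m,\ \frac{20}{m|\theta|^2}\Big\}\le\frac5{|\theta|}.
\end{equation}
Indeed $|G_m'|=|\sum_ll\kappa_lz^l|\le m$, which also gives the first bound. Next, consider the function equal to $x(m-x)^2$ on $[0,m]$ and to zero elsewhere. Its derivative has total variation $8m^2/3$. So the absolute second differences of the sequence $(l\kappa_l)$, extended by zero to $\mathbb Z$, sum to at most $8/m$. Thus $|1-z|^2|G_m'|\le8/m$. Since $|1-z|\ge2|\theta|/\pi$, (\ref{der}) follows.

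Now let $H=H_{k,m}=\sum_lh_lz^l$. By (\ref{contr}) and (\ref{der}),
\begin{equation}\label{Hb}
|H|\le m|\theta|,\qquad|H'|\le\frac5{|\theta|}+m|\theta|\cdot k\cdot\frac{20}{km|\theta|^2}=\frac{25}{|\theta|}.
\end{equation}
The order $k$ has cancelled. We finish with Bernstein's dyadic argument for the absolute convergence of Fourier series. By (W2) and the Cauchy--Schwarz inequality, $\sum_{l<m}|h_l|\le1+\sqrt{12}$. Let $N=2^jm$ with $j\ge0$, and put $s=(mN)^{-1/2}\ge1/N$. By (\ref{Hb}), the difference $|H(\theta+1/N)-H(\theta)|$ is at most $5ms$ when $|\theta|\le2s$, and at most $50/(N|\theta|)$ when $|\theta|>2s$. Hence
$$\int_{-\pi}^{\pi}|H(\theta+1/N)-H(\theta)|^2\,d\theta\le100\,m^2s^3+\frac{2500}{N^2s}=2600\,m^{1/2}N^{-3/2}.$$
For $N\le l<2N$ we have $|\ee^{{\rm i}l/N}-1|\ge2\sin\frac12>0.9$. Parseval's identity and the Cauchy--Schwarz inequality give
$$\sum_{N\le l<2N}|h_l|\le23\,(m/N)^{1/4}=23\cdot2^{-j/4}.$$
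Summing over $j\ge0$ proves (W3). \qed

\bigskip

\noindent{\bf Proof of Lemma \ref{approx}}

\medskip\noindent
(E1) Put $E=E_k(f,\ell)$ and $s=\lfloor\ell/(k+1)\rfloor$. Then $s\ge1$ and $s\ge\ell/(4k)$. Fix a window $I'$ of length $\ell'$. Slide a window of length $\ell$ from one end of $I'$ to the other, in at most $\ell'/s$ steps of size at most $s$. At each position choose a polynomial of degree less than $k$ that is within $E$ of $f$ on the window.

Two successive windows share at least $ks$ indices, among which are $k$ nodes at spacing $s$. At these nodes the two polynomials differ by at most $2E$. By Lagrange's formula, they differ on $I'$ by at most
$$2E\sum_{j=0}^{k-1}\frac{(\ell'/s)^{k-1}}{j!\,(k-1-j)!}=2E\,\frac{(2\ell'/s)^{k-1}}{(k-1)!}.$$
So on all of $I'$ the first polynomial differs from $f$ by at most
$$E\Big(1+k\,\frac{(2\ell'/s)^k}{k!}\Big)\le E\,(k+1)\Big(\frac{8\ee\,\ell'}{\ell}\Big)^k\le E\Big(\frac{44\,\ell'}{\ell}\Big)^k .$$

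\noindent
(E2) Put $k=q+1$. Then $q\le\alpha\le k$ and $k\ge(1+\alpha)/2$. Also $k\le2^q$ and $k^q/q!=\prod_{j=1}^q(1+1/j)^j\le\ee^q$. Hence $k^\alpha/q!\le(2\ee)^q\le(2\ee)^\alpha$, and (E2) follows.

\medskip\noindent
(E3) We may assume $M<\infty$. Put $a=1+\alpha\ge k$. Let $0<h\le1$ and $\ell=\lceil nh\rceil$. A window of $\ell$ samples spans an interval of length at most $h$. There the Taylor polynomial of degree $q$ is within $Mh^\alpha/q!$ of $f$. By (E2),
$$E_k(f,\ell)+bk\sqrt{t/\ell}\le M\Big(\frac{4\ee h}{a}\Big)^\alpha+\frac{a\eps}{\sqrt h}.$$
If $M=0$, take $h=1$. Otherwise let $w=(\eps/M)^{2/(2\alpha+1)}$, so that
$$\rho=Mw^\alpha=\eps/\sqrt w=M^{\frac1{2\alpha+1}}\eps^{\frac{2\alpha}{2\alpha+1}},$$
and take $h=\min\{1,\,aw/(4\ee)\}$. The bound becomes at most $\rho+a\eps+\sqrt{4\ee a}\,\rho\le5\,\Phi_t(\alpha,M)$. \qed

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein, T. Erd\'elyi, {\it Polynomials and Polynomial Inequalities}, Springer (1995).

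\bibitem{CD} R. Coifman, D. Donoho, ``Translation-invariant de-noising'', in {\it Wavelets and Statistics}, Lecture Notes in Statistics 103, Springer (1995).

\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira, ``Sub-Gaussian mean estimators'', {\it Ann. Statist.} 44 (2016).

\bibitem{D94} D. Donoho, ``Asymptotic minimax risk for sup-norm loss: solution via optimal recovery'', {\it Probab. Theory Related Fields} 99 (1994).

\bibitem{DJKP} D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard, ``Wavelet shrinkage: asymptopia?'', {\it J. Roy. Statist. Soc. B} 57 (1995).

\bibitem{GL} A. Goldenshluger, O. Lepski, ``Structural adaptation via $L_p$-norm oracle inequalities'', {\it Probab. Theory Related Fields} 143 (2009).

\bibitem{GN} A. Goldenshluger, A. Nemirovski, ``On spatially adaptive estimation of nonparametric regression'', {\it Math. Methods Statist.} 6 (1997).

\bibitem{Ho} W. Hoeffding, ``Probability inequalities for sums of bounded random variables'', {\it J. Amer. Statist. Assoc.} 58 (1963).

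\bibitem{HRS} M. Hoffmann, J. Rousseau, J. Schmidt-Hieber, ``On adaptive posterior concentration rates'', {\it Ann. Statist.} 43 (2015).

\bibitem{HB} D. Hong, J.-C. Birget, ``Deviation bounds for wavelet shrinkage'', arXiv preprint (May 2001).

\bibitem{Ib} I. Ibragimov, ``Estimation of analytic functions'', in {\it State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser. 36 (2001).

\bibitem{JN} A. Juditsky, A. Nemirovski, ``Near-optimal recovery of linear and $N$-convex functions on unions of convex sets'', {\it Information and Inference} 9 (2020).

\bibitem{K93} A. Korostelev, ``An asymptotically minimax regression estimator in the uniform norm up to exact constant'', {\it Teor. Veroyatnost. i Primenen.} 38 (1993) 875--882.

\bibitem{K96} A. Korostelev, ``A minimaxity criterion in nonparametric regression based on large-deviations probabilities'', {\it Ann. Statist.} 24 (1996) 1075--1083.

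\bibitem{Le} O. Lepski, ``On a problem of adaptive estimation in Gaussian white noise'', {\it Theory Probab. Appl.} 35 (1990).

\bibitem{LL} O. Lepski, B. Levit, ``Adaptive minimax estimation of infinitely differentiable functions'', {\it Math. Methods Statist.} 7 (1998).

\bibitem{LGW} P. Liautaud, P. Gaillard, O. Wintenberger, ``High-probability minimax adaptive estimation in Besov spaces via online-to-batch'', arXiv:2602.11747 (2026).

\bibitem{MVS} T. Ma, K. Verchand, R. Samworth, ``High-probability minimax lower bounds'', arXiv:2406.13447 (2024).

\bibitem{SH} J. Schmidt-Hieber, ``On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$'', arXiv:1303.3118 (2013).

\bibitem{Tu} J. Tukey, {\it Exploratory Data Analysis}, Addison-Wesley (1977).

\bibitem{Zhu} Y. Zhu, ``Phase transitions in nonparametric regressions'', arXiv preprint (2021).

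\end{thebibliography}
\end{document}
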